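# THE COST OF ERROR BOUNDS FOR STRONGLY MONOTONE VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much work is needed to estimate the distance $d$ from a point to the solution set of a weak vector equilibrium problem with $m\ge2$ strongly monotone criteria satisfying a Lipschitz-type condition. For fixed $m$, we construct gap functions that solve $O(B)$ strongly convex programs and give an estimate between $d$ and $O(d+B^{-1/(m-1)}\sqrt d)$. In the worst case, no method that accesses the feasible set through such programs has a better order. We also determine the dependence on $m$. For two squared Euclidean distances on a rational polytope, it is NP-hard to compute an estimate between $d$ and $O(d^{\vartheta})$ for any $\vartheta\in(1/2,1]$. Thus Charitha's scalarization-free D-gap function attains the best exponent possible in polynomial time unless P = NP, while the scalarized D-gap function is NP-hard to approximate. Under the strong exponential time hypothesis, our trade-off has the optimal exponent for running time on polytopes, for every fixed $m$.

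**Key words:** *vector equilibrium problem, D-gap function, error bound, stopping criterion, oracle complexity, NP-hardness*

**Mathematics Subject Classification:** *90C33, 90C29, 90C60, 49J40*

## 1 Introduction

Vector equilibrium problems give a common formulation of multiobjective optimization and vector variational inequalities. Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f=(f_1,\dots,f_m):\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ satisfy $f(x,x)=0$. We consider the problem

$$weakVEP:\qquad\text{find }x\in K\text{ such that }f(x,y)\notin-\operatorname{int}\mathbb R^m_+\quad\forall y\in K,$$

and write $d(x)$ for the Euclidean distance from $x$ to its solution set $sol(weakVEP)$.

An error bound is used to decide when an approximate solution is good enough. For this purpose it should be cheap to evaluate, it should dominate $d(x)$, and it should not be much larger than $d(x)$. For strongly monotone Lipschitz variational inequalities, these requirements are compatible. The natural residual (Pang [21]) is comparable to $d(x)$ and costs one projection. The same is true, with two projections, of the square root of the D-gap function [26], which is built from Fukushima's regularized gap function [10]. Extensions to scalar equilibrium problems are given in [18, 27].

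Gap functions and error bounds for vector problems have been developed in [4, 7, 13, 16, 25]. Charitha [3] obtained global error bounds for $weakVEP$ from two D-gap functions. The first, $\phi_{\alpha\beta}$, involves a minimization over scalarization weights. The second, $\zeta_{\alpha\beta}$, is free of weights and needs only two convex programs. The conclusions of [3] favour $\zeta_{\alpha\beta}$ for computation, and propose these functions for stopping algorithms and comparing approximate solutions. This raises the question of what is lost by removing the weights, and whether another gap function can avoid the loss.

We answer this question for strongly monotone problems satisfying a Lipschitz-type condition. Near the solution set, $\sqrt{\phi_{\alpha\beta}}$ is comparable to $d$, whereas $\sqrt{\zeta_{\alpha\beta}}$ can be as large as $\sqrt d$. Our main result gives the cost of every intermediate accuracy. Consider a test that must accept when $d(x)\le\delta$ and reject when $d(x)>\varepsilon$. Fix the constants of the problem class, assume that $\varepsilon/\delta$ exceeds a suitable constant, and let $R$ be proportional to $\sqrt\delta/\varepsilon$.

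1. For fixed $m$ and large $R$, the optimal worst-case number of strongly convex programs over $K$ is $\Theta(R^{m-1})$. Theorem 4.2 gives bounds uniform in $m$, which match up to a constant rescaling of $R$. The upper bound does not depend on $n$, and the lower bound holds for $n=m+1$.
2. On rational polytopes, improving the exponent $1/2$ is NP-hard already for $m=2$. It is also NP-hard to approximate $\phi_{\alpha\beta}$, or to decide which of two points is closer to the solution set (Theorem 5.2).
3. For squared Euclidean distances on rational polytopes and fixed $m$, the test takes time $(1+R)^{m-1}$ times a polynomial in the input length. The exponent $m-1$ is optimal under the strong exponential time hypothesis (Theorem 5.3).

To our knowledge, the literature on vector gap functions contains no such trade-off or lower bound. Svaiter [24] found the exponent $1/2$ for the continuity of the unconstrained multiobjective steepest descent direction. The norm of that direction is Lipschitz, however, so it causes no loss in the error estimate. Bounds on the number of scalarizations are known for approximating a whole convex Pareto front in objective space [1]. Our problem concerns distance in decision space, and the bifunctions need not come from objectives.

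The proofs adapt several known ideas. The upper bound uses the quadratic smoothing of a maximum [20], Minty's parametrization [19] in the manner of the polytope approximations of [2, 6], and Maurey's sampling argument [22]. The oracle lower bound uses a hiding-set argument, as in [15]. The hardness proof uses the large shadow of the Klee–Minty cube, discovered by Gärtner, Helbling, Ota and Takahashi [11]. That a single parameter can encode an NP-hard search is known from parametric and bilevel linear programming [5, 23]. We need a quantitative construction that loses only polynomial factors.

Section 2 compares the two D-gap functions. Section 3 constructs gap functions that interpolate between their accuracies, and Section 4 proves that these are optimal. Section 5 treats vector optimization on polytopes.

## 2 Regularized Gap Function and D-Gap Functions

Throughout, $m\ge2$, each $f_i(x,\cdot)$ is convex on $\mathbb R^n$, and there are constants $0<\mu\le L$ such that the following hold for every $i$.

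**A1)** For all $x,x',y,z\in\mathbb R^n$,
$$|f_i(x,y)-f_i(x,z)-f_i(x',y)+f_i(x',z)|\le L\|x-x'\|\,\|y-z\|.$$

**A2)** For all $x,y\in K$, $\ f_i(x,y)+f_i(y,x)\le-\mu\|x-y\|^2$.

The error bounds of [3] assume that $\nabla_yf_i(\cdot,y)$ is Lipschitz and strongly monotone. With constants uniform in $y$, these assumptions imply A1) and A2) by integration along a segment. We do not need differentiability.

Let $S^m$ be the unit simplex, and put $f_\xi=\langle\xi,f\rangle$ for $\xi\in S^m$. The problem $EP_\xi$ is to find $x\in K$ with $f_\xi(x,y)\ge0$ for all $y\in K$.

**Theorem 2.1** ([12]; see [3, Theorem 2.1]). *A point solves $weakVEP$ if and only if it solves $EP_\xi$ for some $\xi\in S^m$.*

Each $EP_\xi$ has a unique solution $x(\xi)$. We recall the standard argument. Taking $z=x'$ in A1) shows that $f(\cdot,y)$ is continuous. Fix $x_0\in K$ and $v\in\partial_yf_\xi(x_0,x_0)$. Ky Fan's inequality [8] gives a solution on the intersection of $K$ with any closed ball about $x_0$. By A2), this solution is within $\|v\|/\mu$ of $x_0$. For a larger ball it therefore solves $EP_\xi$, by convexity. Uniqueness follows from A2). Thus $sol(weakVEP)$ is nonempty, and it is closed because $f(\cdot,y)$ is continuous.

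We use the regularizer $\frac12\|y-x\|^2$. For $0<\alpha<\beta$, the functions of [3] are

$$\psi_\alpha(x,\xi)=\max_{y\in K}\Big\{-f_\xi(x,y)-\frac\alpha2\|y-x\|^2\Big\},\qquad \phi_\alpha(x)=\min_{\xi\in S^m}\psi_\alpha(x,\xi),$$

$$\phi_{\alpha\beta}(x)=\min_{\xi\in S^m}\{\psi_\alpha(x,\xi)-\psi_\beta(x,\xi)\},\qquad\zeta_{\alpha\beta}(x)=\phi_\alpha(x)-\phi_\beta(x).$$

Let $y_\alpha(x,\xi)$ be the maximizer in $\psi_\alpha$, and let

$$y_\alpha(x)=\operatorname*{argmin}_{y\in K}\Big\{\max_if_i(x,y)+\frac\alpha2\|y-x\|^2\Big\}.\tag{2.1}$$

The function $f_\xi(x,y)+\frac\alpha2\|y-x\|^2$ is continuous, strongly convex in $y$, and concave in $\xi$ on a compact convex set. It therefore has a saddle point. Hence the optimal value in (2.1) is $-\phi_\alpha(x)$, and $y_\alpha(x)=y_\alpha(x,\xi)$ for some $\xi$ maximizing $f_\xi(x,y_\alpha(x))$.

Put
$$\kappa_\alpha=1+\frac{\alpha+L}{\mu},\qquad b_\alpha=2+\frac L\alpha.$$

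**Lemma 2.2.** *Let $x\in\mathbb R^n$, $\xi,\xi^*\in S^m$, $y=y_\alpha(x,\xi)$ and $x^*=x(\xi^*)$. Set*
$$\Delta=\langle\xi^*-\xi,\ f(x,y)-f(x,x^*)\rangle.$$
*Then*
$$d(x)\le\|x-x(\xi)\|\le\kappa_\alpha\|x-y\|,\tag{2.2}$$
$$\|x-y\|\le b_\alpha\|x-x^*\|+\sqrt{\max\{\Delta,0\}/\alpha}.\tag{2.3}$$

*Proof.* The optimality condition for $y$ is
$$f_\xi(x,z)-f_\xi(x,y)\ge\alpha\langle x-y,z-y\rangle\qquad\forall z\in K.\tag{2.4}$$
Take $z=x(\xi)$. By A1) and (2.4),
$$f_\xi(y,z)\ge-(\alpha+L)\|x-y\|\,\|z-y\|.$$
By A2) and $f_\xi(z,y)\ge0$, we also have $f_\xi(y,z)\le-\mu\|z-y\|^2$. Thus $\mu\|z-y\|\le(\alpha+L)\|x-y\|$, which gives (2.2).

Now put $t=\|y-x^*\|$ and $\delta=\|x-x^*\|$. Taking $z=x^*$ in (2.4) gives
$$f_\xi(x,x^*)-f_\xi(x,y)\ge\alpha t^2-\alpha\delta t.$$
By A1) and $f_{\xi^*}(x^*,y)\ge0$,
$$f_{\xi^*}(x,y)-f_{\xi^*}(x,x^*)\ge-L\delta t.$$
Adding these yields $\alpha t^2\le(\alpha+L)\delta t+\Delta$. Hence $t\le(1+L/\alpha)\delta+\sqrt{\max\{\Delta,0\}/\alpha}$, and (2.3) follows. □

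We call $G>0$ a *slope bound at $x$* if at least one of the following holds.

**G1)** $f_i(x,y)=\langle F_i(x),y-x\rangle$ for all $y$, with $\|F_i(x)\|\le G$ for every $i$.

**G2)** $\|f(x,y)\|\le G\|y-x\|$ whenever $\|y-x\|\le d(x)$.

A slope bound always exists, since finite convex functions are Lipschitz on balls. In case G1), put $a_i=F_i(x)/G$ and $h(y)=G(y-x)$. In case G2), let $a_i$ be the unit vector $e_i\in\mathbb R^m$ and put $h(y)=f(x,y)$. In both cases, if $x^*$ is a solution nearest to $x$, then

$$f_i(x,y)=\langle a_i,h(y)\rangle,\qquad\|a_i\|\le1,\qquad\|h(x^*)\|\le G\,d(x).\tag{2.5}$$

We write $a_\xi=\sum_i\xi_ia_i$.

**Theorem 2.3.** *Let $x\in\mathbb R^n$, let $G$ be a slope bound at $x$, and put $d=d(x)$. Then*
$$\|x-y_\alpha(x)\|\le b_\alpha d+\sqrt{2Gd/\alpha}.\tag{2.6}$$
*Moreover,*
$$\frac d{\kappa_\beta}\le\sqrt{\frac{2\phi_{\alpha\beta}(x)}{\beta-\alpha}}\le b_\alpha d,\qquad\frac d{\kappa_\beta}\le\sqrt{\frac{2\zeta_{\alpha\beta}(x)}{\beta-\alpha}}\le b_\alpha d+\sqrt{\frac{2Gd}\alpha}.$$

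*Proof.* Let $x^*=x(\xi^*)$ be a nearest solution, and let $(y,\xi)$ be a saddle point for (2.1). Since $\langle\xi^*-\xi,f(x,y)\rangle\le0$, we have $\Delta\le\langle a_\xi-a_{\xi^*},h(x^*)\rangle\le2Gd$. Thus (2.3) gives (2.6).

For any $\xi$, inserting each of the two maximizers into the other problem gives
$$\|x-y_\beta(x,\xi)\|^2\le\frac{2(\psi_\alpha(x,\xi)-\psi_\beta(x,\xi))}{\beta-\alpha}\le\|x-y_\alpha(x,\xi)\|^2.$$
The same argument applied to (2.1) gives these inequalities for $\zeta_{\alpha\beta}$, with $y_\beta(x)$ and $y_\alpha(x)$. Both lower bounds now follow from (2.2). The upper bounds follow from (2.3) with $\xi=\xi^*$ and from (2.6), respectively. □

The two lower bounds are essentially Theorems 4.4 and 4.6 of [3]. The square root in the last upper bound does occur.

**Example 2.4.** Let $K=\{x\in\mathbb R^2:x_1\le0\}$ and $f_i(x,y)=\langle x-c_i,y-x\rangle$, where $c_1=(0,t)$, $c_2=(1,0)$ and $0<t<1$. The solution set is $\{0\}\times[0,t]$. Take $0<\alpha<\beta=1$.

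At $x=(-t^2,0)$ we have $y_1(x,e_1)=c_1$ and $f_1(x,c_1)=f_2(x,c_1)$, so $y_1(x)=c_1$. Consequently
$$d(x)=t^2,\qquad\zeta_{\alpha\beta}(x)\ge(1-\alpha)t^2/2.$$
At $x'=(-t^{3/2},t)$ we have
$$d(x')=t^{3/2},\qquad\zeta_{\alpha\beta}(x')\le\psi_\alpha(x',e_1)\le t^3/(2\alpha).$$
For small $t$, the function $\zeta_{\alpha\beta}$ strongly prefers $x'$, although $x$ is much closer to the solution set.

## 3 Partially Scalarized Gap Functions

In this section we neither fix the weight nor leave it free. Instead, we penalize the distance of $a_\xi$ from a centre $p$. Fix $x$, a slope bound $G$ and the representation (2.5). Let $A=\operatorname{conv}\{a_1,\dots,a_m\}$, let $V$ be the linear space parallel to the affine hull of $A$, and let $\Pi$ be the orthogonal projection onto $V$. For $\tau>0$, define

$$y^{p,\tau}=\operatorname*{argmin}_{y\in K}\Big\{\max_{\xi\in S^m}\Big[f_\xi(x,y)-\frac\tau2\|a_\xi-p\|^2\Big]+\frac\alpha2\|y-x\|^2\Big\}.\tag{3.1}$$

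This is one strongly convex program over $K$. Setting $\tau=0$ would give (2.1).

**Lemma 3.1.** *Let $x^*=x(\xi^*)$ be a solution nearest to $x$, and put $p^*=a_{\xi^*}-\Pi h(x^*)/\tau$. For every $p$,*
$$\frac{d(x)}{\kappa_\alpha}\le\|x-y^{p,\tau}\|\le b_\alpha d(x)+\frac12\sqrt{\frac\tau\alpha}\,\|p-p^*\|.$$

*Proof.* As with (2.1), problem (3.1) has a saddle point $(y,\xi)$, and $y=y^{p,\tau}=y_\alpha(x,\xi)$. The first inequality is therefore (2.2).

Put $v=a_{\xi^*}-a_\xi\in V$. Optimality of $\xi$ gives $\langle v,h(y)-\tau(a_\xi-p)\rangle\le0$. Hence
$$\Delta=\langle v,h(y)-h(x^*)\rangle\le\langle v,\tau(a_\xi-p)-\Pi h(x^*)\rangle=\tau\langle v,p^*-p-v\rangle\le\frac\tau4\|p-p^*\|^2.$$
The second inequality follows from (2.3). □

It remains to choose a small set of centres, one of which is near $p^*$. Put $k=m-1$ and

$$\mathcal N(s)=\begin{cases}(ek/s)^s,&0<s\le k,\\[2pt] e^k(s/k)^{k/4},&s\ge k.\end{cases}\tag{3.2}$$

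This function is increasing, and
$$\mathcal N(64s)\ge2^{\min\{s,k\}}\mathcal N(s).\tag{3.3}$$
Indeed, if $4s\ge k$, then $\mathcal N(64s)=2^k\mathcal N(4s)$. Otherwise $u=ek/s\ge8$, and $\mathcal N(4s)=(u/4)^{4s}\ge(2u)^s=2^s\mathcal N(s)$.

**Lemma 3.2.** *Let $s\ge1$ be an integer and $\nu_s=\min\{s,k\}^{-1/2}$. There is a set $P_s$, depending only on $s$ and $a_1,\dots,a_m$, with $|P_s|\le\mathcal N(2^{18}s)$ and the following property. If $\Lambda>0$, $\Lambda\ge G\,d(x)$ and $\tau=\Lambda/\nu_s$, then*
$$\min_{p\in P_s}\|x-y^{p,\tau}\|\le b_\alpha d(x)+s^{-1/4}\sqrt{\Lambda/\alpha}.$$

*Proof.* Put $t=\min\{s,k\}$. Let $P$ be the set of averages of $t$ of the vectors $a_i$, with repetitions allowed. Then
$$|P|\le\binom{k+t}{t}\le(2ek/t)^t.$$
If $t$ indices are drawn independently with distribution $\xi^*$, the corresponding average has mean squared distance at most $1/t$ from $a_{\xi^*}$. So $a_{\xi^*}$ is within $\nu_s$ of $P$. By (2.5), $\|p^*-a_{\xi^*}\|\le\nu_s$. Thus $p^*$ lies in the affine hull of $A$, within $2\nu_s$ of $P$.

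If $s\le k$, take $P_s=P$ and $\sigma=2\nu_s$. If $s>k$, put $\sigma=2\nu_s(k/s)^{1/4}$. The affine hull has dimension at most $k$. By the usual volume estimate, each of its balls of radius $2\nu_s$ has a $\sigma$-net with at most
$$(1+4\nu_s/\sigma)^k\le3^k(s/k)^{k/4}$$
points. Let $P_s$ be the union of such nets for the balls centred on $P$.

In both cases $\sigma^2=4\nu_s/\sqrt s$ and $p^*$ is within $\sigma$ of $P_s$. Lemma 3.1 gives the stated inequality. Also $|P_s|\le8^t\mathcal N(s)\le\mathcal N(2^{18}s)$, by three applications of (3.3). □

The appropriate value of $\Lambda$ depends on the unknown distance. The following recursion removes this dependence. Let $r_0(x)=\|x-y_\alpha(x)\|$. For $j\ge1$, put $r_j(x)=0$ if $r_{j-1}(x)=0$. Otherwise put

$$s_j=4\cdot16^j,\qquad\Lambda_j=\frac\alpha2\,4^jr_{j-1}(x)^2,\qquad\tau_j=\Lambda_j/\nu_{s_j},$$

$$r_j(x)=\min\Big\{r_{j-1}(x),\ \min_{p\in P_{s_j}}\|x-y^{p,\tau_j}\|\Big\}.$$

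This definition uses none of $\mu$, $L$ and $d(x)$. In case G2), it does not use $G$ either.

**Theorem 3.3.** *Let $x\in\mathbb R^n$ and let $G$ be a slope bound at $x$. For every $j\ge0$,*
$$\frac{d(x)}{\kappa_\alpha}\le r_j(x)\le2b_\alpha d(x)+2^{-j}\sqrt{\frac{2G\,d(x)}\alpha}.\tag{3.4}$$
*In particular, $r_j(x)=0$ if and only if $x$ solves $weakVEP$. The value $r_0(x)$ requires one strongly convex program over $K$, and $r_j(x)$ requires at most $\mathcal N(2^{32}16^j)$ such programs. For fixed $m$, this number is $O(2^{j(m-1)})$.*

*Proof.* The lower bound follows from (2.2) and Lemma 3.1. We prove the upper bound by induction, starting from (2.6). Let $j\ge1$, and assume $r_{j-1}(x)>0$, since otherwise there is nothing to prove.

If $\Lambda_j<G\,d(x)$, the definition of $\Lambda_j$ gives
$$r_j(x)\le r_{j-1}(x)<2^{-j}\sqrt{2G\,d(x)/\alpha}.$$
If $\Lambda_j\ge G\,d(x)$, Lemma 3.2 gives
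$$r_j(x)\le b_\alpha d(x)+s_j^{-1/4}\sqrt{\Lambda_j/\alpha}=b_\alpha d(x)+\tfrac12r_{j-1}(x),$$
and the induction hypothesis yields (3.4).

The number of programs is at most $\sum_{i=0}^j\mathcal N(2^{20}16^i)$. By (3.3), the terms at least double every two steps. The sum is therefore at most $4\mathcal N(2^{20}16^j)\le\mathcal N(2^{32}16^j)$. □

## 4 Optimal Error Bounds

We now compare $r_j$ with arbitrary methods. Fix $m,\mu,L,G$. An *instance* is a triple $(f,K,x)$, in any dimension, that satisfies the assumptions of Section 2 and has slope bound $G$ at $x$.

A method knows $f$, $x$ and the constants, and it accesses $K$ through *calls*. In a call, it chooses any proper closed strongly convex function $\Phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. It receives the exact minimizer of $\Phi$ on $K$, or is told that $\Phi$ is identically $+\infty$ there. Calls may be adaptive, and all other computation is free. Thus a projection onto $K$ or an evaluation of $\phi_\alpha$ costs one call, and $\zeta_{\alpha\beta}$ costs two.

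**Definition 4.1.** For $0<\delta\le\varepsilon$, a *$(\delta,\varepsilon)$-test* is a method that accepts every instance with $d(x)\le\delta$ and rejects every instance with $d(x)>\varepsilon$. Let $Q(\delta,\varepsilon)$ be the least worst-case number of calls of a deterministic test.

**Theorem 4.2.** *Let $0<\delta\le\varepsilon$, let $\mathcal N$ be given by (3.2), and put*
$$\kappa=2+\frac L\mu,\qquad R=\frac{\sqrt{G\delta/\mu}}{\varepsilon}.$$

*(i) Suppose $\varepsilon\ge4\kappa^2\delta$. If $R\le1/(3\kappa)$, one call suffices. Otherwise*
$$Q(\delta,\varepsilon)\le\mathcal N(2^{43}\kappa^4R^4).$$

*(ii) If $R^4\ge2^{31}$, then*
$$Q(\delta,\varepsilon)\ge\mathcal N(2^{-31}R^4).$$
*A randomized test that is correct with probability at least $2/3$ needs at least $\frac13\mathcal N(2^{-31}R^4)$ calls in the worst case. Both lower bounds hold already for $n=m+1$, compact $K$, $x\in K$ and $f_i(x,y)=\mu\langle x-c_i,y-x\rangle$.*

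The numerical constants have not been optimized. For the lower bound we need a counterpart of the covering in Lemma 3.2.

**Lemma 4.3.** *For every real $s\ge1$ there are $\nu,\sigma\in(0,1]$ and weights $\xi^1,\dots,\xi^N\in S^m$ such that*
$$N\ge\mathcal N(s),\qquad\nu\sigma^2\ge\frac1{1400\sqrt s},\qquad\|\xi^j\|\ge\nu,$$
*and the vectors $u_j=\xi^j/\|\xi^j\|$ have pairwise distances at least $\sigma$.*

*Proof.* Suppose first that $s\ge k/1100$. Put $s'=\max\{s,k\}$, $\nu=m^{-1/2}$ and $\sigma=(k/s')^{1/4}/(2e)$. Take a maximal $\sigma$-separated set of $N$ nonnegative unit vectors, and rescale its elements to lie in $S^m$. Every point of $S^m$ has norm at least $\nu$.

The balls of radius $\sigma$ about the chosen unit vectors cover the nonnegative part of the sphere. Their projections onto the first $k$ coordinates therefore cover the nonnegative part of the unit ball of $\mathbb R^k$. Comparing volumes gives
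$$N\ge(2\sigma)^{-k}=\mathcal N(s')\ge\mathcal N(s).$$
Since $k/m\ge1/2$ and $s'\le1100s$, we also have $\nu\sigma^2=\sqrt{k/m}\,/(4e^2\sqrt{s'})\ge1/(1400\sqrt s)$.

Now suppose $s<k/1100$, and let $t=\lceil4s\rceil\le5s$. For integers $1\le t<m$, there are at least $(m/(4t))^{t/2}$ subsets of $\{1,\dots,m\}$ of size $t$ whose pairwise intersections have size less than $t/2$ [9, Lemma 10.12]. The uniform weights on these subsets have the required properties with $\nu=t^{-1/2}$ and $\sigma=1$. Their number is at least $(k/(20s))^{2s}\ge(ek/s)^s$, because $k/s>400e$. □

*Proof of Theorem 4.2.* (i) Take $\alpha=\mu$, so that $\kappa_\alpha=b_\alpha=\kappa$. Let $j\ge0$ be the least integer with $2^j\ge3\kappa R$. Accept if and only if $\kappa r_j(x)\le\varepsilon$. By (3.4), every instance with $d(x)>\varepsilon$ is rejected. If $d(x)\le\delta$, then
$$\kappa r_j(x)\le2\kappa^2\delta+\sqrt2\,\kappa2^{-j}R\varepsilon\le\Big(\frac12+\frac{\sqrt2}3\Big)\varepsilon<\varepsilon.$$
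If $R\le1/(3\kappa)$, then $j=0$. Otherwise $2^j<6\kappa R$, and Theorem 3.3 gives the number of calls.

(ii) We use $x=0$ and $f_i(x,y)=\mu\langle x-c_i,y-x\rangle$. Then A1) and A2) hold, and $x(\xi)$ is the projection of $\sum_i\xi_ic_i$ onto $K$. Measure all lengths in units of $G/(2\mu)$. In these units, G1) means $\|c_i\|\le2$, and $\delta/\varepsilon^2=R^2/2$.

Apply Lemma 4.3 with $s=2^{-31}R^4$. Since $R^2/2\ge16\cdot1400\sqrt s$, we obtain
$$\varepsilon^2\le\nu\sigma^2\delta/16,\qquad\delta\le\varepsilon\le\varepsilon^2/\delta\le\nu/16.\tag{4.1}$$
In $\mathbb R^m\times\mathbb R$, put $c_i=(e_i,\varepsilon)$ and
$$K_0=\{(u,w):\|u\|\le\delta(1-\sigma^2/8),\ 0\le w\le\varepsilon\},$$
$$z_j=(\delta u_j,0),\qquad K_j=\operatorname{conv}(K_0\cup\{z_j\}),\qquad1\le j\le N.$$
All these sets contain $0$, and $\|c_i\|\le2$.

*The required decisions.* On $K_0$, every solution has last coordinate $\varepsilon$ and a nonzero first component. Hence $d(0)>\varepsilon$, and the test must reject.

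For $z\in K_0$, (4.1) gives
$$\langle(\xi^j,\varepsilon)-z_j,\ z-z_j\rangle\le-(\|\xi^j\|-\delta)\frac{\delta\sigma^2}8+\varepsilon^2\le0.$$
The left side is affine in $z$ and vanishes at $z_j$, so it is nonpositive on $K_j$. Thus $z_j$ is the projection of $(\xi^j,\varepsilon)$ onto $K_j$. On $K_j$ we therefore have $d(0)\le\delta$, and the test must accept.

*One call distinguishes at most one $K_j$ from $K_0$.* Suppose that a call $\Phi$ has answers on $K_i$ and $K_j$, with $i\ne j$, that both differ from its answer on $K_0$. These answers are points $y_i,y_j\notin K_0$. By uniqueness of minimizers,
$$\max\{\Phi(y_i),\Phi(y_j)\}<\Phi(z)\qquad\forall z\in K_0.\tag{4.2}$$
Write $y_i=tz_i+(1-t)v$ and $y_j=t'z_j+(1-t')v'$, with $v,v'\in K_0$ and $t,t'\in(0,1]$. Since
$$\|(u_i+u_j)/2\|\le\sqrt{1-\sigma^2/4}\le1-\sigma^2/8,$$
the midpoint of $z_i$ and $z_j$ lies in $K_0$. Consequently
$$\frac{t'y_i+ty_j}{t+t'}=\frac{2tt'\,\frac{z_i+z_j}2+t'(1-t)v+t(1-t')v'}{t+t'}\in K_0.$$
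This contradicts (4.2) and the convexity of $\Phi$.

*Counting.* Run a method that makes at most $B$ calls on $K_0$, with its random choices fixed. For all but at most $B$ indices $j$, it receives the same answers on $K_j$ and makes the same decision. A deterministic test therefore needs $B\ge N$. For a randomized test, averaging over $j$ and the random choices gives $2/3\le1/3+B/N$. □

**Remark 4.4.** Fix $\mu,L,G$ and assume $\varepsilon\ge4\kappa^2\delta$. For fixed $m$, Theorem 4.2 gives $Q=\Theta(R^{m-1})$ as $R\to\infty$. In particular, a test with $\varepsilon=4\kappa^2\delta$ costs $\Theta(\delta^{-(m-1)/2})$ calls as $\delta\to0$. For a single criterion, the argument of Lemma 2.2 gives such a test with one call. If instead $R$ is large and $m\ge R^8$, then $Q=m^{\Theta(R^4)}$.

**Corollary 4.5.** *Suppose that an estimate $E$ is computed with at most $B$ calls and satisfies*
$$d(x)\le E\le C\,d(x)+\eta\sqrt{G\,d(x)/\mu}$$
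*on all instances, where $C\ge0$ and $0<\eta\le2^{-9}$. Then $B\ge\mathcal N(2^{-35}\eta^{-4})$.*

*Proof.* Put $\varepsilon=2\eta\sqrt{G\delta/\mu}$, with $\delta$ so small that $\varepsilon\ge\max\{1,2C\}\delta$. Accepting when $E\le\varepsilon$ is a $(\delta,\varepsilon)$-test with $R=1/(2\eta)$. Apply Theorem 4.2(ii). □

For fixed $m$, the order $B^{-1/(m-1)}$ attained in Theorem 3.3 is therefore optimal. Moreover, a number of calls polynomial in $m$ can improve the square-root term in the bound for $\zeta_{\alpha\beta}$ by at most a constant factor.

## 5 Applications

We now consider explicitly given feasible sets, with no restriction on how an algorithm uses them. The problem is

$$\min_{x\in K}\big(\|x-c_1\|^2,\dots,\|x-c_m\|^2\big).\tag{5.1}$$

Its weak Pareto minimizers are the solutions of $weakVEP$ with $f_i(x,y)=\langle x-c_i,y-x\rangle$. They are the projections onto $K$ of the points of $\operatorname{conv}\{c_1,\dots,c_m\}$.

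A *polytope instance* consists of a polytope $K\subset\mathbb R^n$ given by rational inequalities, a rational point $x\in K$, and rational points $c_i$ with $\|x-c_i\|\le2$. All numbers are written in binary. Here $\mu=L=1$, $G=2$, $\kappa=3$, $R=\sqrt{2\delta}/\varepsilon$ and $d(x)\le2$.

**Lemma 5.1.** *Let $k=m-1$. Consider a formula in conjunctive normal form with $k\ell$ variables and $M\ge1$ nonempty clauses. Let $0<\delta\le\varepsilon$ be rational numbers with*
$$\frac\delta{\varepsilon^2}\ge\Gamma:=180k^2(\ell+1)^4M\,4^\ell.$$
*One can construct in polynomial time a polytope instance with $m$ criteria, $n=k\ell+M+1$ and $x=0$, such that $d(0)\le\delta$ if the formula is satisfiable and $d(0)>\varepsilon$ otherwise.*

*Proof. Step 1: a cube whose vertices project onto a parabola.* Put $\rho=\ell/(2(\ell+1))$ and $t_0=0$. Let $T\subset[0,1]^\ell$ be the Klee–Minty cube defined by
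$$s_j^0(t):=t_j-\rho t_{j-1}\ge0,\qquad s_j^1(t):=1-t_j-\rho t_{j-1}\ge0,\qquad1\le j\le\ell.$$
On $T$ we have $1/(\ell+1)\le s_j^0+s_j^1\le1$. Hence the vertices correspond to the bit strings $b\in\{0,1\}^\ell$, through the equations $s_j^{b_j}=0$.

Let $j$ be the last position at which two bit strings differ. The $j$th coordinates of their vertices differ by at least $1-2\rho$, and each later step multiplies the absolute difference by $\rho$. Since $\rho^\ell\ge2^{-\ell}/3$, the last coordinates of distinct vertices differ by at least
$$\gamma:=\frac{2^{-\ell}}{3(\ell+1)}.$$

At every vertex,
$$t_j(1-t_j)=\rho t_{j-1}(1-\rho t_{j-1})=\rho^2t_{j-1}(1-t_{j-1})+(\rho-\rho^2)t_{j-1}.$$
By induction, the linear form
$$t_\ell-(\rho-\rho^2)\sum_{j=1}^\ell\rho^{2(\ell-j)}t_{j-1}\tag{5.2}$$
equals $t_\ell^2$ at every vertex. The absolute values of its coefficients sum to at most $2$.

From now on let $t\in T^k$. Let $\pi(t)\in[0,1]^k$ list the last coordinates of the $k$ blocks, and let $g(t)$ be the sum of the forms (5.2) over the blocks. Then $g(t)=\|\pi(t)\|^2$ at vertices, and $\|\nabla g\|\le2k$.

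*Step 2: the instance.* Identify the vertices of $T^k$ with truth assignments. For a literal $\lambda$, let $s_\lambda$ be the slack that vanishes at the vertices where $\lambda$ is true. At the other vertices, $s_\lambda\ge1/(\ell+1)$.

Put $\theta=\delta/(k\ell)$. Let $K$ consist of the points $(\theta t,\theta v,2\varepsilon w)$, where $t\in T^k$, $v\in\mathbb R^M$, $w\in[0,1]$ and
$$0\le v_C\le s_\lambda(t)\quad\text{for every clause }C\text{ and literal }\lambda\in C,\qquad w\le(\ell+1)\sum_Cv_C.$$
Then $0\in K$. Define the affine map
$$c(\eta)=\Big(\frac{2\pi^{\top}\eta-\nabla g}{4k},\ 0,\ 2\varepsilon\Big),\qquad\eta\in\mathbb R^k.$$
Take $c_i=c(ke_i)$ for $i\le k$, and $c_m=c(0)$. Their convex hull contains $c([0,1]^k)$. Since $\varepsilon\le\varepsilon^2/\delta\le1/\Gamma$, we have $\|c_i\|\le2$.

*Step 3: satisfiable formulas.* Let $\bar t$ be the vertex of a satisfying assignment. Put $\eta=\pi(\bar t)$ and $\bar z=(\theta\bar t,0,0)$. Then $\bar z\in K$ and $\|\bar z\|\le\delta$. We show that $\bar z$ is the projection of $c(\eta)$ onto $K$.

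The affine function
$$D(t)=g(t)-2\langle\eta,\pi(t)\rangle+\|\eta\|^2$$
equals $\|\pi(t)-\eta\|^2$ at vertices. So it vanishes at $\bar t$ and is at least $\gamma^2$ at every other vertex. Checking at the vertices shows that an affine function which vanishes at $\bar t$ and is at most $U$ on $T^k$ is at most $U\gamma^{-2}D$ on $T^k$.

Choose a true literal $\lambda(C)$ in each clause. For $z=(\theta t,\theta v,2\varepsilon w)\in K$, the preceding observation gives
$$\langle\bar t,\bar t-t\rangle\le k\ell\gamma^{-2}D(t),\qquad w\le(\ell+1)\sum_Cs_{\lambda(C)}(t)\le(\ell+1)M\gamma^{-2}D(t).$$
Using $\theta^2k\ell\le\varepsilon^2$ and $\delta/\varepsilon^2\ge\Gamma$, we obtain
$$\begin{aligned}\langle c(\eta)-\bar z,z-\bar z\rangle&=-\frac\theta{4k}D(t)+\theta^2\langle\bar t,\bar t-t\rangle+4\varepsilon^2w\\&\le\Big(-\frac\delta{4k^2\ell}+5\varepsilon^2(\ell+1)M\gamma^{-2}\Big)D(t)\le0.\end{aligned}$$
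Thus $\bar z$ is a solution, and $d(0)\le\delta$.

*Step 4: unsatisfiable formulas.* The concave function $\sum_C\min_{\lambda\in C}s_\lambda(t)$ is now at least $1/(\ell+1)$ at every vertex, and hence on all of $T^k$.

Let $z=(\theta t,\theta v,2\varepsilon w)$ be any solution, so that $z$ is the projection of some $c(\eta)$. Choose $v'$ with $0\le v'_C\le\min_{\lambda\in C}s_\lambda(t)$ and $\sum_Cv'_C=1/(\ell+1)$. Then $z'=(\theta t,\theta v',2\varepsilon)\in K$. The inequality $\|z-c(\eta)\|\le\|z'-c(\eta)\|$ gives
$$2\varepsilon(1-w)\le\theta\|v'\|\le\varepsilon/2.$$
Every solution therefore has last coordinate at least $3\varepsilon/2$, and $d(0)>\varepsilon$. □

**Theorem 5.2.** *For polytope instances, a rational number $E$ with $d(x)\le E\le20\sqrt{d(x)}$ can be computed in polynomial time. On the other hand, fix $\vartheta\in(1/2,1]$, an integer $q\ge1$ and rational numbers $0<\alpha<\beta$. Each of the following is NP-hard for polytope instances with $m=2$:*

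*(i) computing $E$ with $d(x)\le E\le2^{n^q}d(x)^\vartheta$;*

*(ii) approximating $\phi_{\alpha\beta}(x)$ within a factor $2^{n^q}$;*

*(iii) given a second rational point $x'\in K$, deciding which of $d(x)$ and $d(x')$ is smaller, under the promise that one is more than $2^{n^q}$ times the other.*

*Proof.* Rational convex quadratic programs can be solved exactly in polynomial time [17], and (2.1) with $\alpha=1$ is such a program. By (2.2), (2.6) and $d=d(x)\le2$,
$$d\le3r_0(x)\le9d+6\sqrt d\le19\sqrt d.$$
Rounding $3r_0(x)$ upward, with relative error at most $1/19$, gives $E$.

For hardness, apply Lemma 5.1 with $k=1$. Let $N_0$ be the least integer with $16^{N_0}\ge\Gamma$. For an integer $N\ge N_0$, put
$$\delta=16^{-N},\qquad\varepsilon=4^{-N-N_0}.$$
The hypotheses of the lemma hold, $n$ does not depend on $N$, and $\varepsilon/\delta=4^{N-N_0}$. In each case below, $N$ can be chosen polynomial in the size of the formula.

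(i) Choose $N$ with $(4\vartheta-2)N\ge n^q+2N_0$. Then $2^{n^q}\delta^\vartheta\le\varepsilon$. Hence $E\le\varepsilon$ if and only if the formula is satisfiable.

(ii) By Theorem 2.3, $2\phi_{\alpha\beta}(0)/(\beta-\alpha)$ is at most $b_\alpha^2\delta^2$ in the satisfiable case, and exceeds $\varepsilon^2/\kappa_\beta^2$ otherwise. Choose $N$ with $\varepsilon/\delta>2^{n^q}b_\alpha\kappa_\beta$. The approximation then distinguishes the two cases.

(iii) Replace $K$ by $K\times[0,1]$ and $c_i$ by $(c_i,0)$. This appends a zero coordinate to every solution. Compute the projection $z$ of the original $c_1$ onto the original $K$, and put $x'=(z,\sqrt{\delta\varepsilon})$. This point is rational, and $d(x')=\sqrt{\delta\varepsilon}$. The origin is the closer point if and only if the formula is satisfiable. In either case, one distance is at least $2^{N-N_0}$ times the other. It suffices to take $N-N_0>(n+1)^q$. □

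This reduction uses exponentially small tolerances. The next theorem determines the exponent with which the tolerances enter the running time. We use the strong exponential time hypothesis (SETH) [14] only through the following consequence: for no $\eta>0$ can satisfiability of formulas in conjunctive normal form with $N$ variables be decided in time $2^{(1-\eta)N}$ times a polynomial in the formula length.

**Theorem 5.3.** *Fix $m\ge2$. The input is a polytope instance together with rational numbers $\delta>0$ and $\varepsilon\ge36\delta$, of total length $I$. Put $R=\sqrt{2\delta}/\varepsilon$.*

*(i) The cases $d(x)\le\delta$ and $d(x)>\varepsilon$ can be distinguished in time $(1+R)^{m-1}I^{O(1)}$.*

*(ii) Under SETH, for no $\eta\in(0,m-1)$ can a deterministic algorithm distinguish them in time $(1+R)^{m-1-\eta}I^{O(1)}$, even when $\varepsilon=36\delta$.*

*Proof.* (i) Use (3.1) with $\alpha=1$, $a_i=e_i$, $h=f(x,\cdot)$ and $\tau=2m\delta$. If $d(x)\le\delta$, then $\|h(x^*)\|\le2\sqrt m\,\delta\le\tau$. Thus $p^*$ lies in the hyperplane $\sum_ip_i=1$, within distance $1$ of $S^m$.

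This region has a rational grid of $O((1+R)^{m-1})$ points with covering radius at most $1/(2\sqrt m(1+R))$. Accept if and only if $\|x-y^{p,\tau}\|\le\varepsilon/3$ for some grid point $p$. By Lemma 3.1, acceptance implies $d(x)\le\varepsilon$. Conversely, if $d(x)\le\delta$, then the same lemma and $\sqrt\tau=\sqrt m\,R\varepsilon$ give a grid point with
$$\|x-y^{p,\tau}\|\le3\delta+\varepsilon/4\le\varepsilon/3.$$

Finally, exchanging minimum and maximum gives
$$\max_{\xi\in S^m}\Big\{\langle\xi,v\rangle-\frac\tau2\|\xi-p\|^2\Big\}=\min_{u\in\mathbb R^m}\Big\{\max_i(v_i-u_i)+\langle p,u\rangle+\frac{\|u\|^2}{2\tau}\Big\}.$$
Since $f(x,\cdot)$ is affine, each problem (3.1) is a rational convex quadratic program of length polynomial in $I$. It is solved in polynomial time by [17].

(ii) Given a formula with $N$ variables, put $\ell=\lceil N/k\rceil$ and add unused variables. Apply Lemma 5.1 with $\delta=1/(36^2\Gamma)$ and $\varepsilon=36\delta$. Then $I$ is polynomial in the formula length, and $R=\sqrt{2\Gamma}$ is at most $2^\ell$ times such a polynomial. The assumed algorithm would decide satisfiability in time $2^{(1-\eta/k)N}$ times a polynomial, contrary to SETH. □

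## 6 Conclusions

For strongly monotone vector equilibrium problems satisfying A1), the two D-gap functions of [3] lie at opposite ends of a trade-off between accuracy and cost. The function $\phi_{\alpha\beta}$ determines the distance to the solution set up to a constant factor, but it is NP-hard to approximate even with two criteria. The function $\zeta_{\alpha\beta}$ needs two convex programs, but it may certify only half of the correct digits. The functions $r_j$ provide the intermediate accuracies with a number of convex programs of optimal order for every fixed $m$.

Our lower bounds concern guarantees that are uniform over a class of problems. They do not exclude better estimates for special feasible sets, or with constants depending on the particular set. We have not determined the sharp dependence on $L/\mu$.
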